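# How Long Does It Take to Learn a New Edge? Minimax Risk in Expanding Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node that joins a large network must be observed for some time before its edges can be learned. We determine this time for expanding Gaussian Markov random fields in which arrivals leave the existing entries of the precision matrix unchanged. No sparsity is assumed. For every entry, and every arrival schedule whose zero-padded scatter matrix is invertible, we give an explicit formula for the minimax risk. The formula holds up to universal constants, and its leading constant is exact as the risk tends to zero. It is attained by a tuning-free estimator that costs $O(N^2)$ operations per signal on a graph with $N$ nodes. When $r\in(0,1)$ nodes join per signal, an edge can be estimated consistently if and only if the product of the ages of its endpoints is much larger than $N^{1+r}$. A newcomer therefore needs about $N^{r}$ signals for an edge to a long-established node, and about $N^{(1+r)/2}$ for an edge to a node of its own age. The same exponents govern edge detection, even when the condition number is polynomially bounded.

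## I. Introduction

Graph learning recovers the structure of a network from signals recorded at its nodes. For Gaussian signals on a fixed set of $N$ nodes, its statistical limits have been studied in depth. Sparse graphs can be learned from far fewer than $N$ signals [1], [2]. Without structural assumptions, inference on even one edge requires about $N$ signals or more [3].

Many networks gain nodes while data are being collected. Filtering over such graphs is studied in [4], [5], and sparse regression with a growing set of observed features in [6]. Rey, Das, and Isufi [7] introduced online topology inference for expanding graphs. They zero-pad past quantities to the current size, treat old and new blocks of the covariance differently, and bound the distance between their iterates and a sequence of offline estimates.

That bound does not say when any of these estimates can be close to the true graph. Moreover, the static theory does not apply. Each node has its own sample size, each arrival can change the whole covariance matrix, and under steady growth only a few signals ever come from the current distribution.

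We therefore ask how old two nodes must be before the edge between them can be learned. We work in the scenario that [7] uses to illustrate its regret bound, where the topology changes only through arrivals. One might expect the answer to be a constant, because the rest of the graph has been observed for a long time, or $N$, as in the static case. Under steady growth it is neither. It is a power of $N$ whose exponent varies continuously with the growth rate.

Section II collects the tools we use, and Section III states the problem. The contributions are as follows.

- Section IV derives an unbiased online estimator from the zero-padded scatter matrix.
- Section V-A gives the minimax risk of each entry for general arrival schedules, including its leading constant (Theorem 1).
- Section V-B deduces the $N^{1+r}$ law for steady growth (Corollary 1).
- Section V-C extends the lower bounds to edge detection and to restricted condition numbers (Theorem 2).

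## II. Fundamentals of Gaussian graph estimation

A Gaussian Markov random field is a vector $x\sim\mathcal N(0,S^{-1})$ with $S\succ0$. The off-diagonal entries of $S$ are the edge weights. Given $T>N+1$ independent copies with scatter matrix $W=\sum_t x_tx_t^\top$, the classical unbiased estimator of $S$ is $(T-N-1)W^{-1}$.

Our lower bounds use three standard facts.

**(F1) Gaussian information.** Suppose that $\Sigma_\theta\succeq\Sigma_*\succ0$ and $d\Sigma_\theta/d\theta=H$. The Fisher information of $\mathcal N(0,\Sigma_\theta)$ is $\frac12\operatorname{tr}[(\Sigma_\theta^{-1}H)^2]\le\frac12\operatorname{tr}[(\Sigma_*^{-1}H)^2]$.

**(F2) Information inequalities.** Consider a smooth family $\mathbb P_\theta$ with Fisher information at most $I_0$. If $\theta$ has density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$, every estimator satisfies the van Trees inequality $\mathbb E(\hat\theta-\theta)^2\ge(I_0+\pi^2/\delta^2)^{-1}$ [8]. By Cauchy–Schwarz, we also have $\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\le\delta\sqrt{I_0}/2$.

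**(F3) Amenability.** A closed subgroup $\mathbb G$ of the invertible triangular matrices is solvable, hence amenable. Consequently, there are random elements $\Gamma_1,\Gamma_2,\dots$ of $\mathbb G$ such that, for each fixed $\Gamma\in\mathbb G$, the total variation distance between the laws of $\Gamma_m\Gamma$ and $\Gamma_m$ tends to zero [9].

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. A subscript $r$ allows dependence on $r$.

## III. Learning the edges of an expanding graph

Label the nodes in order of arrival, and let $N_1\le\dots\le N_T=N$ be the deterministic sizes of the graph. The *age* of node $k$ is the number of signals in which it appears,
$$n_k=\#\{t\le T:N_t\ge k\}.$$

**Problem 1.** Given signals $x_t\in\mathbb R^{N_t}$ for $t\le T$ and nodes $i\le j$, estimate the entry $S_{ij}$ of an unknown $N\times N$ matrix $S\succ0$ under the following assumptions.

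**(AS1)** The signals are independent, with $x_t\sim\mathcal N(0,S_t^{-1})$.

**(AS2)** $S_t$ is the leading $N_t\times N_t$ block of $S$.

**(AS3)** $\nu_k:=n_k-(N-k)\ge1$ for all $k$.

In the notation of [7], (AS2) reads $[S_t]_{\mathcal V_{t-1}}=S_{t-1}$. This differs from monotone missing data [10], where the covariance matrices are nested instead. Assumption (AS3) is the condition for the zero-padded data matrix to have full column rank. It holds at all times if $N_1=1$ and at most one node joins per signal.

We measure errors on the scale of partial correlations and define the minimax risk
$$\mathcal R_{ij}=\inf_{\tilde S_{ij}}\ \sup_{S\succ0}\ \frac{\mathbb E(\tilde S_{ij}-S_{ij})^2}{S_{ii}S_{jj}}.\tag{1}$$
The zero estimator shows that $\mathcal R_{ij}\le1$.

## IV. Online unbiased estimation

### A. The zero-padded scatter matrix

Let $X\in\mathbb R^{T\times N}$ have the zero-padded signals as its rows, and set $W=X^\top X$. The likelihood depends on the data only through $\operatorname{tr}(SW)$, so $W$ is sufficient. Write
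$$S=LL^\top,\qquad W^{-1}=YY^\top,$$
where $L$ and $Y$ are lower triangular with positive diagonals and have columns $\ell_k$ and $y_k$. The law of $W$ is a Riesz distribution, and the next lemma is its known Bartlett decomposition [11], [12].

**Lemma 1.** *The matrix $W$ is almost surely invertible, and $Y=LU^{-\top}$. Here $U$ is upper triangular with independent entries, $U_{kk}\sim\chi_{\nu_k}$, and $U_{kl}\sim\mathcal N(0,1)$ for $k<l$.*

*Proof.* The leading blocks of $L$ are the Cholesky factors of the matrices $S_t$. Hence $Z=XL$ has independent columns $z_k$, each standard Gaussian on the last $n_k$ rows and zero elsewhere. Apply Gram–Schmidt in the order $z_N,\dots,z_1$. The $N-k$ columns processed before $z_k$ lie in its support. So $z_k$ has standard normal coordinates along the orthonormal vectors already built, and an independent residual of length $\chi_{\nu_k}$. This gives $L^\top WL=Z^\top Z=UU^\top$. ∎

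Let $A_k=\sum_{l>k}y_ly_l^\top$, and let $\mathcal F_k$ be generated by the rows of $U$ with index above $k$. Reading $YU^\top=L$ column by column gives
$$y_k=\frac{\ell_k+\xi_k}{U_{kk}},\qquad \xi_k\mid\mathcal F_k\sim\mathcal N(0,A_k),\tag{2}$$
with $U_{kk}$ independent of $(\xi_k,\mathcal F_k)$. Put $\mu_k=\nu_k-2$, so that $\mathbb E\,U_{kk}^{-2}=1/\mu_k$ when $\mu_k>0$. If $\mu_1,\dots,\mu_j>0$, then the leading $j\times j$ blocks of
$$\Delta_k=\mu_ky_ky_k^\top-A_k-\ell_k\ell_k^\top\tag{3}$$
are martingale differences as $k$ decreases. Moreover, $\sum_{k=1}^N\Delta_k=\hat S-S$, where
$$\hat S=Y\operatorname{diag}(n_1-N-1,\dots,n_N-N-1)\,Y^\top.\tag{4}$$
Thus $\hat S_{ij}$ is unbiased.

For equal ages, (4) is the classical estimator. For young nodes the weights in (4) are negative, so $\hat S$ need not be positive semidefinite.

### B. Online algorithm

It suffices to maintain an upper triangular $V$ with $W=VV^\top$, since $Y=V^{-\top}$ up to the signs of its columns.

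> **Algorithm 1.** On receiving $x_t$:
>
> 1. Zero-pad $V$ to size $N_t$, and increase the age of every present node by one.
> 2. Use Givens rotations on the columns of $[V,\ x_t]$ to reduce it to $[V',\ 0]$ with $V'$ upper triangular. Set $V\leftarrow V'$.
> 3. If the edges of node $j$ are requested and (AS3) holds, return $V^{-\top}\operatorname{diag}(n_k-N_t-1)V^{-1}e_j$.

**Computational complexity.** Each update costs $O(N_t^2)$ operations. So does each request, which takes two triangular solves.

## V. Minimax analysis

### A. General arrival schedules

The risk depends on the schedule through the quantities
$$P_k=\prod_{l\le k}\Big(1+\frac1{\mu_l}\Big),\qquad w_k=\frac{P_{k-1}}{\mu_k},\qquad g_i=\frac1{P_{i-1}}+\sum_{k<i}\frac{w_i}{P_{k-1}P_k},\tag{5}$$
where $P_0=1$. Define
$$\psi_{ij}=g_i\max\{2w_i,\,w_j\},\tag{6}$$
and set $\psi_{ij}=\infty$ if $\mu_k\le0$ for some $k\le j$.

**Theorem 1.** *Under (AS1)–(AS3), for all $i\le j$,*
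$$c\min\{1,\psi_{ij}\}\le\mathcal R_{ij}\le C\min\{1,\psi_{ij}\}.\tag{7}$$
*Furthermore, there is a universal $c_0>0$ such that $\psi_{ij}\le c_0$ implies*
$$\big(1-C\psi_{ij}^{1/4}\big)\psi_{ij}\ \le\ \mathcal R_{ij}\ \le\ \sup_{S\succ0}\frac{\mathbb E(\hat S_{ij}-S_{ij})^2}{S_{ii}S_{jj}}\ \le\ (1+C\psi_{ij})\,\psi_{ij}.\tag{8}$$

The proof is in Appendix A. Whenever consistent estimation of an entry is possible, Algorithm 1 is asymptotically minimax for it.

To interpret (6), take $S=I$. For each $l<k$, recursion (2) gives $[A_{l-1}]_{kk}=[A_l]_{kk}(1+\chi_1^2/\chi^2_{\nu_l})$, with independent factors. Hence
$$\frac1{[W^{-1}]_{kk}}\overset{d}{=}\chi^2_{\nu_k}\prod_{l<k}\mathrm{Beta}\Big(\frac{\nu_l}2,\frac12\Big),\qquad \mathbb E[W^{-1}]_{kk}=w_k.\tag{9}$$
So $1/w_k$ is an effective age. Each younger node subtracts one signal from it, and each older node removes a fraction of what remains. The sum in $g_i$ arises because $S_{ij}=\sum_{k\le i}L_{ik}L_{jk}$ is an inner product of two noisily observed vectors. Every node older than $i$ contributes a product of two noise variances.

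### B. Steady growth

When the graph grows at a constant rate, the fractions in (9) compound into a power of $N$.

**Corollary 1.** *Let $N_t=\lceil rt\rceil$ with $r\in(0,1)$. Then, for all $T$ and all $i\le j$,*
$$\mathcal R_{ij}\asymp_r\min\Big\{1,\ \Big(\frac{N^{1+r}}{n_in_j}\Big)^{1/(1-r)}\Big\}.\tag{10}$$
*Set $s=r/(1-r)$ and $u_k=n_k/T$. If $n_in_j/N^{1+r}\to\infty$, then*
$$\mathcal R_{ij}\sim\frac{\big(r\,u_i^{-1-s}+u_i^{s}\big)\max\{2u_i^{-1-s},\,u_j^{-1-s}\}}{(1-r^2)\,T}.\tag{11}$$

The proof is in Appendix C. For example, suppose that one node joins every two signals. An edge from a newcomer to the older half of the graph becomes learnable at age about $N^{1/2}$. An edge between two newcomers of comparable age becomes learnable at age about $N^{3/4}$.

### C. Detection and conditioning

The class in (1) contains arbitrarily ill-conditioned matrices, and deciding whether an edge exists might be easier than estimating its weight. The next result shows that neither feature accounts for (10).

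Fix $i<j$. Let $\mathcal S_K$ consist of the matrices $S\succ0$ with condition number at most $K$ and $S_{ii},S_{jj}\in[1,2]$. Call a strength $\kappa>0$ *undetectable* in $\mathcal S_K$ if, for every test of $S_{ij}=0$ against $S_{ij}\ge\kappa$, the two worst-case error probabilities sum to at least $1/2$. By Chebyshev's inequality, the minimax risk over $\mathcal S_K$ is then at least $\kappa^2/64$.

**Theorem 2.**

*(a) For every schedule, $\kappa$ is undetectable in $\mathcal S_3$ if*
$$\kappa^2\le c\min\Big\{1,\ \frac1{n_j}+\frac{i}{n_in_j}\Big\}.$$

*(b) For the schedule of Corollary 1 and $K=C_rN^{2/(1-r)}$, $\kappa$ is undetectable in $\mathcal S_K$ if $\kappa^2$ is at most $c_r$ times the right side of (10).*

The proof is in Appendix D. Conversely, thresholding $\hat S_{ij}$ at $\kappa/2$ has vanishing errors when $\psi_{ij}/\kappa^2\to0$.

**A single group of arrivals.** Part (a) is sharp for the kind of schedule used in the low-frequency experiment of [7]. Let $m\le N/2$ nodes join together and appear in the last $n\ge2m+2$ of $T\ge2N+2$ signals. For the old nodes, $w_k=1/(T-N-1)$. For the new nodes,
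$$w_k=\frac{T-m-1}{(T-N-1)(n-m-1)}.$$
Thus $w_k\le4/n_k$ for all $k$, and the bound $\psi_{ij}\le2w_j(1+iw_i)$ matches part (a). An old–new edge has risk of order $1/n$, whereas a new–new edge has risk of order $\min\{1,\ 1/n+N/n^2\}$. So the edge between just two newcomers takes about $\sqrt N$ signals to learn, even in a well-conditioned graph with an arbitrarily long history.

**Relation to earlier results.** For a static graph, $g_i=1$ and $\psi_{ij}=2/(T-N-1)$. This agrees with the $1/(T-N+1)$ lower bound on the squared width of confidence intervals in [3], and no novelty is claimed for that case. Moments of inverse Riesz matrices were studied in [13].

For complex entries and degrees of freedom in arithmetic progression, the squared singular values of $U$ form a Muttalib–Borodin ensemble [14], [15]. The power $N^{r/(1-r)}$ behind Corollary 1 corresponds to the hard-edge scale of that ensemble [16]. Square-root sample sizes and Gaussian mixture priors are familiar from the estimation of quadratic functionals [17], [18]. Lemma 3 below is a version of the Hunt–Stein argument [9]. To our knowledge, the minimax formula (6) for unequal ages, the law (10), and Theorem 2 are new.

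## VI. Conclusion

In an expanding Gaussian graph, the minimax risk of each edge is an explicit function of the node ages, and a reweighted Cholesky factorization of the inverse zero-padded scatter matrix attains it. Under steady growth, learnability is decided by comparing $n_in_j$ with $N^{1+r}$.

Two questions remain. First, our analysis requires existing entries of $S$, including the diagonal, to stay fixed, so it does not cover drifting weights. Second, under steady growth with a condition number bounded independently of $N$, our results place the exponent for two newcomers in $[1/2,(1+r)/2]$ but do not determine it.

## Appendix A: Proof of Theorem 1

Write $\psi=\psi_{ij}$, $\omega=w_j$, and $J=\{i,j\}$. Until the last step, assume that $\psi\le c_0$ with $c_0$ sufficiently small.

Since $\mu_{k+1}\le\mu_k+1$ and $w_{k+1}/w_k=(\mu_k+1)/\mu_{k+1}$, the sequence $w_1,\dots,w_j$ is nondecreasing. Also $P_k=P_{k-1}+w_k$, so $w_k/(P_{k-1}P_k)=1/P_{k-1}-1/P_k$. Therefore
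$$g_l=1+\sum_{k<l}\frac{w_l-w_k}{P_{k-1}P_k}$$
is nondecreasing and at least one. In particular, $\omega\le\psi$. From $1/\mu_k=w_k/P_{k-1}$ and the same telescoping identity, we get for $k\le j$
$$\frac1{\mu_k}\le\omega,\qquad P_k\le(1+\omega)P_{k-1},\qquad\sum_{l\le j}\frac1{\mu_l^2}\le2\omega.\tag{12}$$

From now on, $\ell_k$, $y_k$, $A_k$, and $\Delta_k$ are restricted to the coordinates in $J$. They still satisfy (2) and (3), and they vanish for $k>j$. Define
$$B_k=\sum_{k<l\le j}w_l\ell_l\ell_l^\top,\qquad M_k=P_kA_k-B_k.$$
Then $M_j=0$ and $M_{k-1}-M_k=w_k\Delta_k$, so $M_k$ is a martingale as $k$ decreases.

We also need the variance of the increments. For vectors $v,v'$, put
$$\lambda=v^\top\ell_k,\quad\lambda'=v'^\top\ell_k,\quad\alpha=v^\top A_kv,\quad\beta=v'^\top A_kv',\quad\tau=v^\top A_kv'.$$
The variable $\mu_k/U_{kk}^2$ has mean one and second moment $\mu_k/(\mu_k-2)$. The variance formula for a product of two Gaussians then gives
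$$\begin{aligned}\mathbb E[(v^\top\Delta_kv')^2\mid\mathcal F_k]={}&\frac{\mu_k}{\mu_k-2}\big(\alpha\beta+\tau^2+\lambda^2\beta+\lambda'^2\alpha+2\lambda\lambda'\tau\big)\\&+\frac2{\mu_k-2}(\lambda\lambda'+\tau)^2.\end{aligned}\tag{13}$$

The following two lemmas are proved in Appendix B. In the second, $L_J$ denotes the rows of $L$ indexed by $J$.

**Lemma 2.** *For $p,q\in J$ and $0\le k\le j$, we have $\mathbb E[M_k]_{pq}^2\le C\omega[B_k]_{pp}[B_k]_{qq}$.*

**Lemma 3.** *Let $(\theta,L_J)$ be random, with $|\theta|\le\delta$, and let $U$ be independent of this pair. Let $\mathcal B$ be the least mean squared error in estimating $\theta$ from $L_JU^{-\top}$. For every $\eta>0$, the other rows of $L$ can be chosen at random so that every $[-\delta,\delta]$-valued estimator based on all the signals has mean squared error at least $\mathcal B-\eta$.*

**The upper bound.** Rescaling a row of $L$ rescales the same row of $Y$, so we may assume $S_{ii}=S_{jj}=1$. Let $a_l=|L_{il}|$ and $b_l=|L_{jl}|$, which define unit vectors. Set
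$$(\alpha_k,\beta_k,\tau_k)=\frac1{P_k}\sum_{k<l\le j}w_l\,(a_l^2,\ b_l^2,\ a_lb_l).$$
The entries $[A_k]_{ii}$ and $[A_k]_{jj}$ have means $\alpha_k$ and $\beta_k$, and $|\mathbb E[A_k]_{ij}|\le\tau_k$. Lemma 2 and Cauchy–Schwarz give
$$\mathbb E\big([A_k]_{ii}[A_k]_{jj}\big)\le(1+C\omega)\alpha_k\beta_k,\qquad\mathbb E[A_k]_{ij}^2\le\tau_k^2+C\omega\alpha_k\beta_k.$$
By (13) and the orthogonality of martingale differences, $\mathbb E(\hat S_{ij}-S_{ij})^2$ is at most $1+C\omega$ times
$$\sum_{k\le i}\Big(\alpha_k\beta_k+a_k^2\beta_k+b_k^2\alpha_k+\frac{a_k^2b_k^2}{\mu_k}\Big)+\sum_{k\le i}\Big(\tau_k^2+2a_kb_k\tau_k+\frac{a_k^2b_k^2}{\mu_k}\Big).$$

Expanding, these two sums equal $\sum_{l,m}K_{lm}a_l^2b_m^2$ and $\sum_{l,m}K_{lm}a_lb_la_mb_m$. Here $K$ is symmetric and, for $l\le m$,
$$K_{lm}=w_lw_m\sum_{k<l}P_k^{-2}+\begin{cases}w_m/P_l,&l<m,\\ w_l/P_{l-1},&l=m.\end{cases}$$
In both cases $K_{lm}\le g_lw_m$. Let $f=\sum_{m\le i}b_m^2\in[0,1]$. Since $a_l=0$ for $l>i$, the first sum is at most $g_i(fw_i+(1-f)w_j)$. The second is at most $g_iw_i(\sum_la_lb_l)^2\le g_iw_if$. Their total is at most $\psi$, which proves the upper bound in (8).

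**A prior for the lower bound.** Put $\epsilon=\psi^{1/4}$ and $\delta=\psi^{3/8}$, and draw $\theta$ as in (F2). Define the weights
$$\gamma_i=\frac1{g_iP_{i-1}},\qquad\gamma_k=\frac{w_i}{g_iP_{k-1}P_k}\quad(k<i),$$
which sum to one. We distinguish two cases.

- *Case I: $w_j>2w_i$.* Set $H=e_ie_j^\top+e_je_i^\top$ and $\ell_i=e_i+\theta\gamma_ie_j$.
- *Case II: $w_j\le2w_i$,* which includes $i=j$. Set $H=e_ie_i^\top$ and $\ell_i=\sqrt{1+\theta\gamma_i}\,e_i$.

For $k>i$, take $\ell_k$ as in the identity matrix. For $k<i$, draw
$$\ell_k\sim\mathcal N\big(0,\gamma_k(\delta I+\theta H)\big),$$
independently given $\theta$. With $D=\operatorname{diag}(w_p)_{p\in J}$, both cases satisfy
$$\tfrac12\operatorname{tr}[(D^{-1}H)^2]=\frac{g_i}{w_i\psi}.\tag{14}$$

**Stopping the experiment.** Reveal the columns $y_j,\dots,y_1$ of $L_JU^{-\top}$ in this order. For $k\ne i$, reveal $U_{kk}$ together with $y_k$. The matrix $A_k$ is known before step $k$. Stop before that step if the applicable condition below fails:
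$$P_kA_k\succeq(1-2\epsilon)D\quad(k<i),\qquad P_i[A_i]_{jj}\ge(1-2\epsilon)w_j\quad(k=i<j).\tag{15}$$

The columns $\ell_p$ with $p\in J$ alone give $B_k\succeq(1-\delta)D$ for $k<i$. Also $[B_i]_{jj}=w_j$ if $i<j$. Hence stopping requires $\|D^{-1/2}M_kD^{-1/2}\|_F>\epsilon$ for some $k$. Apply Doob's inequality and Lemma 2 conditionally on $L_J$, and use $[B_0]_{pp}\le w_pS_{pp}$. This gives
$$\mathbb P(\text{stop})\le C\omega\epsilon^{-2}\,\mathbb E(S_{ii}+S_{jj})^2\le C\psi/\epsilon^2.\tag{16}$$

**Bounding the information.** Steps $k>i$ carry no information on $\theta$. We show that each step $k\le i$ that is performed has conditional Fisher information at most $(1+C\epsilon)\gamma_k/\psi$.

For $k<i$, the law of $U_{kk}$ is free of $\theta$. Given the past and $U_{kk}$,
$$U_{kk}y_k\sim\mathcal N\big(0,\ A_k+\gamma_k(\delta I+\theta H)\big).$$
By (F1), (12), (14), and (15), the information is at most
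$$\frac{\gamma_k^2P_k^2\,g_i}{(1-2\epsilon)^2w_i\psi}\le(1+C\epsilon)\frac{\gamma_k}\psi.$$

For $k=i$ in Case I, observing $y_i$ amounts to observing $U_{ii}$ and an independent $\mathcal N(\theta\gamma_i,[A_i]_{jj})$ variable. The information is at most
$$\frac{\gamma_i^2P_i}{(1-2\epsilon)w_j}\le(1+C\epsilon)\frac{\gamma_i}\psi.$$

For $k=i$ in Case II, $y_i$ is a function of $(U_{ii},\xi_i)/\sqrt{1+\theta\gamma_i}$, because the $i$th coordinate of $\xi_i$ vanishes. Given the past, it is therefore a function of $\nu_i+1$ independent $\mathcal N(0,(1+\theta\gamma_i)^{-1})$ variables. Since $\mu_i\gamma_i=1/(g_iw_i)=2/\psi$, the information is at most
$$\frac{(\mu_i+3)\gamma_i^2}{2(1-\delta)^2}\le(1+C\epsilon)\frac{\gamma_i}\psi.$$

The stopping rule does not involve $\theta$, and the conditional scores are martingale differences. The stopped experiment thus has information at most $(1+C\epsilon)/\psi$.

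Now take any estimator based on $L_JU^{-\top}$, and replace it by zero when stopping occurs. The result is an estimator for the stopped experiment, and its mean squared error is larger by at most $\delta^2\,\mathbb P(\text{stop})$. Since $\psi/\delta^2=\delta^2/\epsilon^2=\epsilon$, (F2) and (16) yield
$$\mathcal B\ge\frac1{(1+C\epsilon)/\psi+\pi^2/\delta^2}-\frac{C\delta^2\psi}{\epsilon^2}\ge(1-C\epsilon)\psi.\tag{17}$$

**From $\theta$ to the entry.** Let $\delta'=\delta(1-\gamma_i)$. Given $\theta$, the block $S_{JJ}=\sum_k\ell_k\ell_k^\top$ has mean $(1+\delta')I+\theta H$, plus $\theta^2\gamma_i^2e_je_j^\top$ in Case I. Each of its entries has conditional variance at most $8\delta^2\sum_{k<i}\gamma_k^2\le8\delta^2\psi$, because $\gamma_k\le w_i$ for $k<i$.

In Case II with $i<j$, let $F$ be the identity with row $j$ replaced by $e_i^\top+\psi e_j^\top$. Otherwise let $F=I$. Write $F_t$ for the leading $N_t\times N_t$ block of $F$. Since $F$ is lower triangular, the signals $F_t^{-\top}x_t$ follow the model with matrix $S'=FSF^\top$. In all cases,
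$$\mathbb E[S'_{ij}\mid\theta]=\theta+b,\qquad\mathbb E[S'_{pp}\mid\theta]\le1+3\delta\quad(p\in J),$$
where $b=0$ in Case I and $b=1+\delta'$ in Case II. The conditional variances are at most $C\delta^2\psi$. By Chebyshev's inequality, $\max_{p\in J}S'_{pp}>1+\epsilon$ has probability at most $C\psi$.

Suppose that $\tilde S_{ij}$ has maximal risk $\varrho$ in (1). Apply it to the transformed signals, and let $\hat\theta$ be $\tilde S_{ij}-b$ clipped to $[-\delta,\delta]$. Whatever the other rows of $L$ are, the triangle inequality in $L^2$ gives
$$\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\le(1+\epsilon)\sqrt\varrho+C\delta\sqrt\psi.$$
The last term covers both the fluctuation of $S'_{ij}$ and the exceptional event, on which $|\hat\theta-\theta|\le2\delta$. Lemma 3 and (17) now give $\varrho\ge(1-C\epsilon)\psi$. This proves (8).

**Large values of $\psi$.** Let $\psi>c_0$. The upper bound in (7) follows from $\mathcal R_{ij}\le1$.

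For the lower bound, append signals on all $N$ nodes, one at a time. This cannot increase $\mathcal R_{ij}$, and it eventually drives $\psi$ to zero. Use primes for the first schedule with $\psi'\le c_0$, and double primes for the preceding one, so that $\mu_k''=\mu_k'-1$. By (12), for $k\le j$,
$$1\le\frac{P_k''}{P_k'}=\prod_{l\le k}\big(1-(\mu_l')^{-2}\big)^{-1}\le1+Cc_0,\qquad\frac{w_k''}{w_k'}\le1+Cc_0.$$
Thus $c_0<\psi''\le2\psi'$. Applying (8) to the primed schedule gives $\mathcal R_{ij}\ge\psi'/2\ge c_0/4$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Fix $v$, and write $\lambda_l=v^\top\ell_l$, $m_k=v^\top B_kv$, and $\sigma_k=\mathbb E(v^\top M_kv)^2$. The $\sigma_k$ are finite by (13), and both $m_k$ and $\sigma_k$ are nonincreasing in $k$.

The first two moments of $v^\top A_lv$ are $m_l/P_l$ and $(m_l^2+\sigma_l)/P_l^2$. Use (13) with $v'=v$, together with $w_l/P_l\le1/\mu_l\le\omega$, to obtain
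$$\begin{aligned}\sigma_{l-1}-\sigma_l&\le Cw_l^2\Big(\frac{m_l^2+\sigma_l}{P_l^2}+\frac{\lambda_l^2m_l}{P_l}+\frac{\lambda_l^4}{\mu_l}\Big)\\&\le C\,\frac{m_l^2+\sigma_l}{\mu_l^2}+C\omega\,w_l\lambda_l^2\,m_{l-1}.\end{aligned}$$
Summing over $k<l\le j$ and using (12) gives $\sigma_k\le C\omega(m_k^2+\sigma_k)$. Hence $\sigma_k\le C\omega m_k^2$ when $c_0$ is small.

The lemma follows by polarization with $v=[B_k]_{pp}^{-1/2}e_p\pm[B_k]_{qq}^{-1/2}e_q$. If $[B_k]_{pp}=0$, then row $p$ of both $A_k$ and $B_k$ vanishes, and there is nothing to prove. ∎

**Proof of Lemma 3.** Let $\mathbb G$ be the group of lower triangular matrices with positive diagonal whose rows in $J$ agree with the identity. For a set of rows $R$ indexed by $J$, let $\langle R\rangle$ be the identity with those rows replaced by $R$.

Take $\Gamma_m$ from (F3), independent of $(\theta,L_J,U)$, and set $L=\Gamma_m\langle L_J\rangle$. This matrix has the prescribed rows. By Lemma 1,
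$$Y=\Gamma_m\Gamma\,\langle L_JU^{-\top}\rangle,\qquad\Gamma:=\langle L_J\rangle U^{-\top}\langle L_JU^{-\top}\rangle^{-1}\in\mathbb G.$$
Condition on $(\theta,L_J,U)$, and apply (F3) and dominated convergence. The total variation distance between the laws of $(\theta,Y)$ and $(\theta,\Gamma_m\langle L_JU^{-\top}\rangle)$ tends to zero.

Under the second law, no estimator has error below $\mathcal B$, because $\Gamma_m$ is independent of $(\theta,L_JU^{-\top})$. The statistic $Y$ is sufficient and the loss is bounded by $4\delta^2$, so the claim follows for large $m$. ∎

## Appendix C: Proof of Corollary 1

Here $n_k=T-\lfloor(k-1)/r\rfloor$, so $0<rn_k-(N-k)<2$. Thus (AS3) holds and $\mu_k=(1-r)n_k+O(1)$.

Suppose first that $n_j$ exceeds a large constant depending on $r$. Comparison with an integral gives $\log P_k=s\log(T/n_k)+O_r(1/n_k)$ for $k\le j$. Therefore, up to factors $1+O_r(1/n_j)$,
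$$P_k\simeq u_k^{-s},\qquad w_k\simeq\frac{u_k^{-1-s}}{(1-r)T},$$
and
$$g_i\simeq u_i^s+w_i\,rT\int_{u_i}^1u^{2s}\,du\simeq\frac{r\,u_i^{-1-s}+u_i^s}{1+r}.$$
In the last line, replacing the sum by the integral adds an error $O_r(w_i)$, which is a fraction $O_r(1/T)$ of the result.

Hence $\psi_{ij}$ equals the right side of (11) up to a factor $1+O_r(1/n_j)$. That expression is of order
$$T^{-1}(u_iu_j)^{-1-s}=\Big(\frac{T^{1+r}}{n_in_j}\Big)^{1/(1-r)}.$$
Since $T\asymp_rN$, Theorem 1 gives (10) and (11).

If $n_j\le C_r$, then $\psi_{ij}\ge1/n_j$, and both sides of (10) are of order one. ∎

## Appendix D: Proof of Theorem 2

**Two priors.** Choose a set $\mathcal K$ of nodes disjoint from $J=\{i,j\}$, a variance $\Lambda\ge0$, and a parameter $\theta\in[0,\delta]$. Let $H=e_ie_j^\top+e_je_i^\top$, viewed as a $2\times2$ matrix. Take $L=I+Q$, where $Q$ has one of the following forms. Unspecified entries are zero, and all draws are independent.

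- *Prior A,* for $\mathcal K\subseteq\{i+1,\dots,N\}$. Set $Q_{ji}=\theta$, and draw $Q_{li}\sim\mathcal N(0,\Lambda)$ for $l\in\mathcal K$.
- *Prior B,* for $1\le h<i$ and $\mathcal K\subseteq\{h+1,\dots,N\}$. For each $k\le h$, draw $(Q_{ik},Q_{jk})\sim\mathcal N(0,(\delta I+\theta H)/h)$, and draw $Q_{lk}\sim\mathcal N(0,\Lambda)$ for $l\in\mathcal K$.

In both cases $Q^2=0$, so $X=Z(I-Q)$ with $Z$ as in Lemma 1. Condition on the columns of $X$ other than column $i$ under Prior A, or other than columns $1,\dots,h$ under Prior B. These are columns of $Z$, so their law is free of $\theta$. Put
$$\Sigma_*=I+\Lambda Z_{\mathcal K}Z_{\mathcal K}^\top,\qquad\varphi_p=z_p^\top\Sigma_*^{-1}z_p,$$
where a set subscript on $Z$ selects columns.

Under Prior A, the remaining column is $\mathcal N(-\theta z_j,\Sigma_*)$ on its support, and the information is $\varphi_j$. Under Prior B, the $h$ remaining columns are independent centered Gaussians with covariance $\Sigma_*+Z_J(\delta I+\theta H)Z_J^\top/h$ on their supports. By (F1), their total information is at most $2\varphi_i\varphi_j/h$.

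Suppose that the relevant bound is at most $I_0$ with probability at least $0.9$. Take $\delta=c_1\min\{1,I_0^{-1/2}\}$ with $c_1$ small. By (F2), the laws of the data at $\theta=0$ and $\theta=\delta$ are within $0.1+c_1/2$ in total variation.

**Meeting the hypotheses.** Under Prior A, $S_{ij}=\theta$. Under Prior B with $\theta=\delta$, $S_{ij}$ is distributed as $\delta\chi_h^2/h$, which exceeds $c\delta$ with probability at least $0.99$.

Under Prior B with $\theta=0$, put $\zeta=-\sum_kQ_{ik}Q_{jk}$ and replace $L$ by
$$L(I+\zeta e_je_i^\top)=L+\zeta e_je_i^\top.$$
This makes $S_{ij}=0$. Given $Q$, the Kullback–Leibler divergence between the original and modified data laws is $n_j\zeta^2/2$, which has mean $n_j\delta^2/(2h)$. In our applications this is $O(c_1^2)$ for part (a) and $O_r(c_1^2)$ for part (b). By Pinsker's inequality, the modification costs at most $0.01$ in total variation when $c_1$ is small.

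For small $c_1$, with probability at least $0.99$, both $|\zeta|$ (when it is used) and the Frobenius norm of the rows of $Q$ in $J$ are at most $0.1$. Then $S_{ii},S_{jj}\in[1,2]$ and
$$\max\{\|L\|,\|L^{-1}\|\}\le1.1\,(1+\|Q\|).$$
If $\mathcal K=\emptyset$, the condition number of $S$ is at most $1.21^4<3$. In general, the Gaussian rows of $Q$ in $\mathcal K$ have operator norm at most $C\sqrt{N\Lambda}$ with probability at least $0.99$. The condition number is then at most $C(1+N\Lambda)^2$.

The total variation bounds and the failure probabilities under both hypotheses sum to less than $1/2$. Hence every strength $\kappa\le c\delta$ is undetectable in the corresponding class.

**Proof of (a).** Take $\mathcal K=\emptyset$, so that $\varphi_i$ and $\varphi_j$ are independent with means $n_i$ and $n_j$. By Markov's inequality, Prior A allows $I_0=10n_j$. For $i\ge2$, Prior B with $h=i-1$ allows $I_0=20n_in_j/h$, and then $n_j\delta^2/h\le c_1^2$. The better of these two choices proves (a).

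**Proof of (b).** Appending two signals on all nodes makes testing easier and changes $T$ and the ages by a factor of at most three. We may therefore assume that all ages are at least three. Set
$$h=\lfloor N/2\rfloor,\qquad\mathcal K=\{h+1,\dots,j-1\}\setminus\{i\},\qquad\Lambda=C_rT^s.$$
Then $h\asymp_rn_h\asymp_rT$, so $n_j\delta^2/h\le C_rc_1^2$. Also $(1+N\Lambda)^2\le C_rN^{2/(1-r)}$. We claim that, for each $p\in J$ with $p>h$,
$$\mathbb P\big(\varphi_p\le C_r\,n_p^{1+s}T^{-s}\big)\ge0.95.\tag{18}$$

Let $\tilde W$ be the Gram matrix of the columns $z_k$ with $k\in\mathcal K$ and $k<p$, followed by $z_p$. Lemma 1 and (9) apply to these columns. Their degrees of freedom satisfy
$$\tilde\nu_k=n_p+(p-k)/s+O(1),\qquad\tilde\nu_k\ge n_p\ge3.$$
Since $n_p+(p-h)/s\asymp_rn_h\asymp_rT$, both $\sum_k1/(\tilde\nu_k+1)$ and $\sum_k1/(\tilde\nu_k-2)$ equal $s\log(T/n_p)+O_r(1)$.

Let $\rho=1/[\tilde W^{-1}]_{pp}$, which is the squared residual of the least-squares fit of $z_p$ on the other columns. By (9) and the identity $P_k=1+\sum_{l\le k}w_l$,
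$$\mathbb E\rho=n_p\prod_{k\in\mathcal K,\,k<p}\frac{\tilde\nu_k}{\tilde\nu_k+1}\le C_rn_p^{1+s}T^{-s},\qquad\mathbb E\operatorname{tr}\tilde W^{-1}\le\prod_k\Big(1+\frac1{\tilde\nu_k-2}\Big)\le C_rT^s.$$
Take the constant in $\Lambda$ large enough. By Markov's inequality, with probability at least $0.95$ we have both $\rho\le C_rn_p^{1+s}T^{-s}$ and $\|\tilde W^{-1}\|\le\Lambda$. On this event the least-squares coefficient vector has squared norm at most $\Lambda\rho$. Substituting it in the ridge identity
$$\varphi_p=\min_v\big\{\|z_p-Z_{\mathcal K}v\|^2+\|v\|^2/\Lambda\big\}$$
gives $\varphi_p\le2\rho$. This proves (18).

Three cases remain.

- If $j\le h$, the right side of (10) is of order $1/T$, and part (a) applies.
- If $i\le h<j$, use Prior A with $I_0=C_rn_j^{1+s}T^{-s}$, and note that $n_i\asymp_rT$.
- If $h<i$, use Prior B with $I_0=C_r(n_in_j)^{1+s}T^{-1-2s}$.

In the last two cases, $1/I_0\asymp_r(N^{1+r}/(n_in_j))^{1/(1-r)}$, as required. ∎

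## References

[1] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou, "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Ann. Statist.*, 2015.

[2] S. Misra, M. Vuffray, and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," arXiv:1703.04886.

[3] L. Wasserman, M. Kolar, and A. Rinaldo, "Estimating undirected graphs under weak assumptions," arXiv:1309.6933.

[4] B. Das and E. Isufi, "Online graph filtering over expanding graphs," arXiv:2409.07204.

[5] Z. Gao, B. Das, and E. Isufi, "Stochastic sequential decision making over expanding networks with graph filtering," arXiv:2603.19501.

[6] Y. Yang and F. Yao, "Online sparse regression with expanding observables," arXiv:2606.00478.

[7] S. Rey, B. Das, and E. Isufi, "Online learning of expanding graphs," arXiv:2409.08660.

[8] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

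[9] J. V. Bondar and P. Milnes, "Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups," *Z. Wahrsch. Verw. Gebiete*, 1981.

[10] T. W. Anderson, "Maximum likelihood estimates for a multivariate normal distribution when some observations are missing," *J. Amer. Statist. Assoc.*, 1957.

[11] A. Hassairi and S. Lajmi, "Riesz exponential families on symmetric cones," *J. Theoret. Probab.*, 2001.

[12] S. A. Andersson and T. Klein, "On Riesz and Wishart distributions associated with decomposable undirected graphs," *J. Multivariate Anal.*, 2010.

[13] M. Louati and A. Masmoudi, "Moment for the inverse Riesz distributions," *Statist. Probab. Lett.*, 2015.

[14] D. Cheliotis, "Triangular random matrices and biorthogonal ensembles," arXiv:1404.4730.

[15] P. J. Forrester and D. Wang, "Muttalib–Borodin ensembles in random matrix theory: Realisations and correlation functions," arXiv:1502.07147.

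[16] A. Borodin, "Biorthogonal ensembles," *Nuclear Phys. B*, vol. 536, 1999.

[17] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *Proc. NeurIPS*, 2018.
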